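# How Many Best Approximations Can a Dataset Have? Fitting Sums of Exponentials in the Max-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study max-norm approximation by sums of $n$ real exponentials, with coefficients of either sign and repeated exponents allowed. For $n\ge 7$, some finite datasets, and some continuous functions on an interval, have at least $2^{n/3}/(4\sqrt n)$ best approximations. In the other direction, a continuous function on a compact set of at least $2n$ real numbers has at most $3^{n+1}$ best approximations, even if local ones are counted. We also extend the reduction to four data known for one exponential: every finite dataset has a subset of at most $4(n+1)3^{n+1}$ points with the same optimal error, and exponentially many points are sometimes needed.

## 1. Introduction

This paper has two objectives. The first is to find out how many best approximations by $n$ exponentials a dataset can have. The second is to find out how many of the data are needed to determine the optimal error.

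Both come from the work of Cabello Sánchez, Fernández Torvisco and Arias [8] on the pattern $a\exp(kt)+b$. They describe the datasets that have exactly one best approximation, and they show that the best approximation, limits included, is that of some four data. Their TAC algorithm needs no initial guess because the error, once minimized over $a$ and $b$, is quasiconvex in $k$ [13]. Many decays have several components, so one would like to know how much of this structure survives for sums.

We need some definitions. Let $D=d/dt$. An *annihilator* of a real function $u$ is a monic polynomial $p$ with only real zeros such that $p(D)u=0$. Let $V_n$ be the set of functions with an annihilator of degree $n$, that is,
$$V_n=\Big\{\sum_i P_i(t)\exp(k_it):\ k_i\in\mathbb R,\ P_i\text{ real polynomials},\ \sum_i(1+\deg P_i)\le n\Big\}.$$
The *order* of $u$ is the least $j$ with $u\in V_j$. The ordinary sums $\sum_{i=1}^n a_i\exp(k_it)$ are dense in $V_n$. The polynomial factors appear when exponents merge, just as lines appear as limits in [8].

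Let $X\subset\mathbb R$ be compact, let $T\in C(X)$, and write $\|\cdot\|_X$ for the max-norm. When $X$ is finite we call $(X,T)$ a *dataset*. The optimal error is
$$e_n(X)=\inf_{u\in V_n}\|T-u\|_X .$$
A *best approximation* attains this infimum. A *local best approximation* minimizes the error among the elements of $V_n$ that are uniformly close to it on a nondegenerate compact interval $I\supset X$. A subset $Y\subset X$ is *determining* if $e_n(Y)=e_n(X)$.

Braess [4] discovered that best approximations from $V_n$ need not be unique. He later proved that a continuous function on an interval has at most $n!$ local ones [6], [7, Chapter VII], and Verfürth [14] continued the study of their number. To our knowledge, the published upper bounds have remained of factorial size. We know of no earlier superpolynomial lower bound for global solutions or for determining subsets. Global solutions are much harder to multiply than local ones, because their errors must agree exactly and every other element of $V_n$ must be ruled out.

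Our main results are the following.

* **Many best approximations** (Theorem 6). Let $m\ge2$ be even and $n>3m$. Arbitrarily close to any $g\in V_m$ there are datasets, and continuous functions, with at least $\binom m{m/2}$ best approximations from $V_n$. Every determining subset of these datasets has at least $\binom m{m/2}$ points.
* **An exponential upper bound** (Theorem 11). If $X$ has at least $2n$ points, every $T\in C(X)$ has at most $3^{n+1}$ local best approximations from $V_n$.
* **Reduction to boundedly many data** (Theorem 12). Every dataset has a determining subset of at most $4(n+1)3^{n+1}$ points.

So the worst case in both questions is $\exp(\Theta(n))$. We do not determine the bases of the exponentials.

Section 2 collects some classical facts and solves a small problem with exactly two solutions. Section 3 combines many copies of it. Section 4 deals with general datasets, and Section 5 gives examples and a consequence for TAC. Zeros are always counted with multiplicity, $\delta_k$ denotes evaluation at $k$, and $\|\cdot\|_*$ is the max-norm on a closed complex disc, centred at $0$, whose interior contains $I$.

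## 2. Limits and a small case

We will use the following known facts.

**(A)** [11, Part V]. A nonzero element of $V_n$ has at most $n-1$ real zeros. Hence the solutions of $p(D)u=0$ form a Haar space when $p$ has only real zeros. A nonzero sum $\sum a_i\exp(k_it)$, with $k_1<k_2<\dots$, has no more real zeros than $(a_i)$ has sign changes. A nonzero analytic function that is alternately $\ge0$ and $\le0$ at $q+1$ increasing points has at least $q$ zeros.

**(B)** [9, Chapter 3]. Let $H$ be a Haar space of dimension $q$, and let $X$ have at least $q$ points. Every $T\in C(X)$ has a unique best approximation $v\in H$, and for some $c>0$
$$\|T-v-h\|_X\ge\|T-v\|_X+c\|h\|_X\qquad(h\in H).$$
If the error is positive, there are $q+1$ extremal points $t$ such that a convex combination of the functionals $\operatorname{sgn}(T-v)(t)\,\delta_t$ vanishes on $H$. Positive weights may be inserted in the norm.

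**(C)** (Borwein and Erdélyi [2, 3]). There is $C_n$ such that every $u\in V_n$ satisfies $|u'(0)|\le C_n\|u\|_{[-1,1]}$. Moreover, $|u(0)|\le C_n$ if $|u|\le1$ on a subset of $[-1,1]$ of measure at least $3/2$. These inequalities are stated there for ordinary sums and extend to $V_n$ by density.

The next lemma is a form of a classical compactness property; see [5, 7].

**Lemma 1.** *Let $v_i\in V_n$ be uniformly bounded on sets $X_i\subset I$ with $\max_{t\in I}\operatorname{dist}(t,X_i)\to0$. Then a subsequence converges, with all its derivatives, uniformly on compact subsets of the interior of $I$, to some $v\in V_n$. If $v$ has order $n$, then any annihilators of degree $n$ of these $v_i$ converge to that of $v$, and $\|v_i-v\|_*\to0$.*

*Proof.* Suppose $|v_i|<M$ on $X_i$. The functions $v_i\pm M\in V_{n+1}$ have at most $n$ zeros each. So $\{t\in I:|v_i(t)|>M\}$ consists of at most $2n+1$ intervals that miss $X_i$, and its measure tends to $0$. By (C), the $v_i$ are bounded on compact subsets of the interior. So are their derivatives, because $DV_n\subset V_n$. The Arzelà–Ascoli theorem gives a limit $v$.

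Let $p_i$ be annihilators of degree $n$. Any limit point $q$ of $p_i/\|p_i\|$ is nonzero, has only real zeros by Hurwitz's theorem, and satisfies $q(D)v=0$. Thus $v\in V_n$. If $v$ has order $n$, then $q$ is a scalar multiple of its annihilator, and the $p_i$ converge. The last claim follows from the continuous dependence of solutions of linear differential equations. ∎

Our small case is a moment problem. For $\eta\ge0$, define a functional on functions of a variable $z$ by
$$\Lambda_\eta(P)=P(0)-\tfrac16P''(0)+\tfrac{1+\eta}{24}P^{(4)}(0).$$
It takes the values $1,-\frac13,1+\eta$ on $1,z^2,z^4$, and vanishes on the other powers. In particular,
$$\Lambda_0\big(z^2(z-\sigma)^3\big)=-\tfrac83\sigma\qquad(\sigma=\pm1).\tag{1}$$

**Lemma 2.** *The real polynomials of degree at most $3$ with $\Lambda_\eta(P)=\Lambda_\eta(zP)=0$ are*
$$P=c_3\big(z^3+3(1+\eta)z\big)+c_0(3z^2+1).$$

1. *If $\eta=0$, and $P$ is zero or has only real zeros, then $P=c_3(z-\sigma)^3$ with $\sigma=\pm1$.*
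2. *If $\eta>0$, $c_3\neq0$ and $c_0=-\sigma(1+\frac34\eta)c_3$ with $\sigma=\pm1$, then $P$ has three simple real zeros.*

*Proof.* The formula for $P$ is a direct computation. If $\eta=0$, then $P=\alpha(z-1)^3+\beta(z+1)^3$. When $\alpha\beta\ne0$, the two nonreal cube roots of $-\beta/\alpha$ give nonreal zeros. In the second case, $P(\sigma)=0$ and $P'(\sigma)/c_3=-\frac32\eta<0$, so there is another zero on each side of $\sigma$. ∎

## 3. Datasets with many best approximations

The construction has three steps. Proposition 3 turns a suitable family of exponential sums into a dataset with exactly tied best approximations. It requires each part of the family to stand out from the others at some point. Lemma 4 provides model functions with this property: after rescaling, they behave like the tangents to a parabola. Lemma 5 realizes the models as limits of solutions of one interpolation problem, built from $m$ copies of Lemma 2.

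### 3.1. From a band to a dataset

**Proposition 3.** *Let $g\in C(I)$ and $\delta>0$. Let $Z=Z_1\cup\dots\cup Z_M$ be a union of nonempty sets of functions of order $n$, with $\|u-g\|_I\le\delta$ for all $u\in Z$. Let $\underline u$ and $\overline u$ be the pointwise infimum and supremum of $Z$. Suppose that:*

1. *every $v\in V_n$ with $\underline u\le v\le\overline u$ on the interior of $I$ belongs to $Z$;*
2. *there are distinct interior points $\xi_i$ and numbers $y_i$ such that $u(\xi_i)<y_i$ for $u\in Z_i$, and $u(\xi_i)>y_i$ for $u\in Z_l$, $l\neq i$.*

*Then there are $T\in C(I)$, with $\|T-g\|_I\le5\delta$, and a finite $X\subset I$, such that $T$ has at least $M$ best approximations from $V_n$ both on $I$ and on $X$. All its best approximations have order $n$, and every determining subset of $X$ contains $\xi_1,\dots,\xi_M$.*

*Proof.* By (C), $\underline u$ and $\overline u$ are continuous in the interior of $I$. Put $E=3\delta$. For each integer $q\ge1$, choose disjoint finite sets $X_q^+$ and $X_q^-$ of interior points, both $1/q$-dense in $I$ and avoiding the $\xi_i$. Define
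$$T_q=\underline u-\delta/q+E\ \text{ on }X_q^+,\qquad T_q=\overline u+\delta/q-E\ \text{ on }X_q^-.$$
Let $F_q$ be the set of $v\in V_n$ with $|T_q-v|\le E$ on $X_q^+\cup X_q^-$. The elements of $Z$ satisfy these inequalities strictly.

Take any $v_q\in F_q$, with $q\to\infty$. By Lemma 1 a subsequence converges to some $v\in V_n$. This limit lies between $\underline u$ and $\overline u$, so it belongs to $Z$ and has order $n$. The convergence is therefore uniform on $I$, and the annihilators converge too. Consequently we can fix $q$ so large that:

* every $v\in F_q$ has order $n$ and satisfies $\|v-g\|_I\le2\delta$;
* the annihilators and initial values of the elements of $F_q$ are bounded, so $F_q$ is compact;
* every $v\in F_q$ has one index $i$ with $v(\xi_i)<y_i$, and satisfies $v(\xi_l)>y_l$ for all $l\ne i$.

The last property splits $F_q$ into disjoint compact sets $F^i\supset Z_i$. Let $u_i$ maximize $v(\xi_i)$ on $F^i$. Put $X=X_q^+\cup X_q^-\cup\{\xi_1,\dots,\xi_M\}$, and extend $T_q$ to $T:X\to\mathbb R$ by
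$$T(\xi_i)=u_i(\xi_i)+E.$$
If $v\in F^l$ and $l\ne i$, then $0<v(\xi_i)-u_i(\xi_i)\le4\delta$, so $|T(\xi_i)-v(\xi_i)|<E$. Hence every $u_i$ has error exactly $E$ on $X$.

A function with smaller error would belong to some $F^i$ and exceed $u_i$ at $\xi_i$, which is impossible. So the $u_i$ are best approximations on $X$. If $\xi_i$ is removed, any element of $Z_i$ has error less than $E$. Thus $\xi_i$ lies in every determining subset.

Finally, extend $T$ continuously to $I$, and truncate it so that it lies between $\max_iu_i-E$ and $\min_iu_i+E$. This leaves $T$ unchanged on $X$, and gives $\|T-u_i\|_I=E$ and $\|T-g\|_I\le5\delta$. All best approximations, on $X$ or on $I$, belong to $F_q$ and so have order $n$. ∎

### 3.2. The model functions

Let $m\ge2$ be even and $n>3m$, and suppose that $0$ is interior to $I$. Put
$$d=n-3m,\qquad N=5m+2d=n+2m+d.$$
Let $g(t)=\sum_{j=1}^ma_j\exp(k_jt)$, with every $a_j\ne0$, and assume that the numbers
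$$s_\sigma=\sum_j\sigma_jk_j,\qquad\sigma\in\{-1,1\}^m,$$
are pairwise distinct. They are then nonzero, since $s_{-\sigma}=-s_\sigma$. We call $\sigma$ *balanced* if $\sum_j\sigma_j=0$.

Given $A>0$ and distinct reals $\beta_1,\dots,\beta_d$, different from the $k_j$, define
$$\Omega(k)=\prod_j(k-k_j),\qquad b_0(k)=\prod_i(k-\beta_i),\qquad \nu_\sigma=A\sum_i\delta_{\beta_i}+\sum_j\frac{\sigma_j}{b_0(k_j)^2}\,\delta_{k_j}.$$
For large $A$, the form $q\mapsto\nu_\sigma(q^2)$ is positive definite on polynomials of degree less than $d$. So there is a unique monic $b_\sigma$ of degree $d$ with $\nu_\sigma(b_\sigma q)=0$ whenever $\deg q<d$. Let $w_\sigma$ solve
$$(\Omega^5b_\sigma^2)(D)\,w_\sigma(t)=\nu_\sigma\big(b_\sigma(k)^2\exp(kt)\big),\qquad w_\sigma(0)=\dots=w_\sigma^{(N-1)}(0)=0.\tag{2}$$

**Lemma 4.** *The $\beta_i$, and then a large $A$, can be chosen so that:*

1. *every $b_\sigma$ has $d$ simple real zeros, all different from the $k_j$;*
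2. *at some interior point $t_0$, we have $|w_\sigma(t_0)|<|w_{\sigma'}(t_0)|$ whenever $\sigma$ is balanced and $\sigma'$ is not;*
3. *there are distinct interior points $\xi_\sigma$, one for each balanced $\sigma$, such that $w_\sigma(\xi_\sigma)>w_{\sigma'}(\xi_\sigma)$ for every other balanced $\sigma'$.*

*Proof.* First fix the $\beta_i$ and let $A\to\infty$. Let $\ell_i$ be the Lagrange basis for the $\beta_i$, so that $b_\sigma=b_0+\sum_ib_\sigma(\beta_i)\ell_i$. Put
$$c_i(\sigma)=\nu_\sigma(b_0\ell_i)=\frac1{b_0'(\beta_i)}\sum_j\frac{\sigma_j}{k_j-\beta_i},\qquad Q(\sigma)=\sum_ic_i(\sigma)^2.$$
The equations $\nu_\sigma(b_\sigma\ell_i)=0$ give $b_\sigma(\beta_i)=-c_i(\sigma)/A+O(A^{-2})$. Hence $b_\sigma\to b_0$, which proves item 1. We also get
$$b_\sigma^2\,\nu_\sigma=\sum_j\sigma_j\delta_{k_j}+O(A^{-1}),\qquad \nu_\sigma(b_\sigma^2)=\nu_\sigma(b_\sigma b_0)=\sum_j\sigma_j-\frac{Q(\sigma)}A+O(A^{-2}),$$
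where the first estimate is in total variation. So the coefficients in (2), and each derivative of its right-hand side, remain bounded. Moreover,
$$w_\sigma^{(N)}(0)=\nu_\sigma(b_\sigma^2),\qquad w_\sigma^{(N+1)}(0)=\nu_\sigma(kb_\sigma^2)+O\big(|\nu_\sigma(b_\sigma^2)|\big).$$

At $t_0=1/A$, Taylor's formula gives $w_\sigma(t_0)=\frac{t_0^N}{N!}\big(\sum_j\sigma_j+O(A^{-1})\big)$. This proves item 2. For balanced $\sigma'$ and fixed $x$, it gives
$$w_{\sigma'}(x/A)=\frac{(x/A)^N}{N!\,A}\Big(\frac{x\,s_{\sigma'}}{N+1}-Q(\sigma')+O(A^{-1})\Big).\tag{3}$$

We now choose the $\beta_i$. For balanced $\sigma$ we have $\sum_j\sigma_j/(k_j-\beta)=-\beta^{-2}(s_\sigma+o(1))$ as $\beta\to-\infty$. Put $\lambda=\sum_i\beta_i^{-4}b_0'(\beta_i)^{-2}$. If all the $\beta_i$ are sufficiently negative, then
$$\Big|\frac{Q(\sigma)}\lambda-s_\sigma^2\Big|<\frac12\min_{\sigma'\ne\sigma''}(s_{\sigma'}-s_{\sigma''})^2\qquad\text{for all balanced }\sigma.$$
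Since $2s_\sigma s_{\sigma'}-s_{\sigma'}^2=s_\sigma^2-(s_\sigma-s_{\sigma'})^2$, the expression $2\lambda s_\sigma s_{\sigma'}-Q(\sigma')$ has a strict maximum over balanced $\sigma'$ at $\sigma'=\sigma$. As $N$ is even, (3) proves item 3 for large $A$, with $\xi_\sigma=2(N+1)\lambda s_\sigma/A$. ∎

### 3.3. The interpolation problem

Fix the $\beta_i$ and $A$ as in Lemma 4, and define nonzero reals $\rho_j$ by
$$-\tfrac83\,a_j\rho_j^5\,\Omega'(k_j)^5=b_0(k_j)^{-2}.\tag{4}$$
For $r,\eta>0$ and an entire function $q$, put
$$L(q)=\sum_ja_j\Lambda_\eta\big(q(k_j+r\rho_jz)\big)+r^5A\sum_i\frac{q(\beta_i)}{\Omega(\beta_i)^5}.$$
Let $g^*(t)=L(k\mapsto\exp(kt))$. Then $g^*\to g$ uniformly on $I$ as $(r,\eta)\to(0,0)$. Consider
$$Z^*=\{u\in V_n:\ D^iu(0)=D^ig^*(0)\text{ for }0\le i<N\}.$$

**Lemma 5.** *Given $\kappa>0$, there are arbitrarily small $r,\eta>0$ for which every element of $Z^*$ has order $n$, and the $2^m$ sets*
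$$Z_\sigma=\{u\in Z^*:\ \|r^{-5}(g^*-u)-w_\sigma\|_I<\kappa\}$$
*are nonempty and cover $Z^*$.*

*Proof.* **Linear equations.** We pass to annihilators, as in Prony's method. An annihilator $p$ of degree $n$ of an element of $Z^*$ satisfies
$$L(pq)=0\qquad(\deg q<2m+d).\tag{5}$$
Conversely, let a monic $p$ of degree $n$ with only real zeros satisfy (5). Dividing polynomials of degree less than $N$ by $p$, we see that the solution of $p(D)u=0$ with the first $n$ initial values of $g^*$ lies in $Z^*$.

Write a polynomial of degree at most $n$ as $p=\Omega^3b+R$, with $\deg R<3m$. Define polynomials $J_j$ of degree at most $2$ by
$$R(k_j+r\rho_jz)\equiv(r\rho_j)^3J_j(z)\pmod{z^3}.$$
By Hermite interpolation, $(b,J)=(b,J_1,\dots,J_m)$ are linear coordinates for $p$. On bounded sets of coordinates we have $R=O(r)$ and, coefficient by coefficient,
$$(r\rho_j)^{-3}p(k_j+r\rho_jz)=P_j(z)+O(r),\qquad P_j=\Omega'(k_j)^3b(k_j)z^3+J_j.\tag{6}$$

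Let $q_{j,0},q_{j,1}$ be the Hermite basis, of degree less than $2m$, for values and first derivatives at the $k_j$. From (6), for $h$ entire,
$$\begin{aligned}
r^{-3}L(pq_{j,0})&=a_j\rho_j^3\Lambda_\eta(P_j)+O(r),\\
r^{-4}L(pq_{j,1})&=a_j\rho_j^4\Lambda_\eta(zP_j)+O(r),\\
r^{-5}L(p\Omega^2h)&=\sum_ja_j\rho_j^5\Omega'(k_j)^2\Lambda_\eta(z^2P_j)h(k_j)+A\sum_ib(\beta_i)h(\beta_i)+O(r).
\end{aligned}\tag{7}$$
Taking $h=1,k,\dots,k^{d-1}$ turns (5) into $2m+d$ linear equations for $(b,J)$, whose coefficients extend continuously to all $r,\eta\ge0$. Observe that if $r=\eta=0$ and
$$P_j=\Omega'(k_j)^3b(k_j)(z-\sigma_j)^3\quad\text{for all }j,\tag{8}$$
then, by (1) and (4), the last line of (7) equals $\nu_\sigma(bh)$.

**Every solution is close to a model.** Take any sequence $(r,\eta)\to(0,0)$, elements $u\in Z^*$, and annihilators $p$ of degree $n$. Divide the coordinates of $p$ by their norm, and pass to a subsequence that converges to some $(b,J)\neq0$.

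By (6) and Hurwitz's theorem, each limit $P_j$ is zero or has only real zeros. By (7) and Lemma 2, equation (8) holds for some $\sigma$. In particular $b\ne0$, and $\nu_\sigma(bh)=0$ for $\deg h<d$. Positive definiteness forces $\deg b=d$.

Since $p$ is monic, the normalizing factors converge to a nonzero number. So the original coordinates converge to the point given by (8) with $b=b_\sigma$, and $p\to\Omega^3b_\sigma$.

The function $w=r^{-5}(g^*-u)$ has $N$ vanishing initial values. By (7),
$$(p\,\Omega^2b_\sigma)(D)\,w(t)=r^{-5}L\big(p\,\Omega^2b_\sigma\exp(kt)\big)\longrightarrow\nu_\sigma\big(b_\sigma^2\exp(kt)\big)$$
uniformly on $I$. Comparison with (2) gives $w\to w_\sigma$. Hence the $Z_\sigma$ cover $Z^*$ for all small $r,\eta$.

The argument also shows that the annihilators of degree $n$ stay bounded. A function of lower order has arbitrarily large ones, so all elements of $Z^*$ have order $n$ for small $r,\eta$.

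**Every model occurs.** Fix $\sigma$, take $b$ monic of degree $d$, and add to (5) the $m$ linear equations
$$J_j(0)=-\sigma_j(1+\tfrac34\eta)\,\Omega'(k_j)^3b(k_j).$$
There are now $n$ equations in $n$ unknowns. At $r=\eta=0$ they force (8) and then $b=b_\sigma$, so the system is nonsingular. It therefore has a unique solution for all small $r,\eta\ge0$, depending continuously on them.

Take $r=0$ and a small $\eta>0$. By Lemma 4, $b$ has $d$ simple real zeros different from the $k_j$. By Lemma 2, each $P_j$ has three simple real zeros. Keep this $\eta$ and take $r>0$ small enough. By (6), $p$ has three real zeros near each $k_j$. It has $d$ more near the zeros of $b$.

Thus all $n$ zeros of $p$ are real, and $p$ defines an element of $Z^*$. By the convergence proved above, this element lies in $Z_\sigma$ once $\eta$, and then $r$, are small enough. ∎

**Theorem 6.** *Let $m\ge2$ be even, $n>3m$, $g\in V_m$ and $\varepsilon>0$. For every nondegenerate compact interval $I$ there are $T\in C(I)$, with $\|T-g\|_I<\varepsilon$, and a finite set $X\subset I$ such that:*

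1. *$T$ has at least $\binom m{m/2}$ best approximations from $V_n$, both on $I$ and on $X$, and all its best approximations have order $n$;*
2. *every determining subset of $X$ has at least $\binom m{m/2}$ points.*

*Proof.* After a translation of $t$ and an arbitrarily small change of $g$, the assumptions of Subsection 3.2 hold. Take $\kappa$ smaller than one third of every gap in items 2 and 3 of Lemma 4, and apply Lemma 5. Let $Z$ be the union of the $Z_\sigma$ with $\sigma$ balanced. There are $\binom m{m/2}$ such sets, and $\sup_{u\in Z}\|u-g\|_I$ can be made as small as we wish.

Item 3 of Lemma 4 gives the second hypothesis of Proposition 3. For the first one, (C) provides a constant $C$ such that $|u(t)-g^*(t)|\le C|t|^N$ near $0$ for all $u\in Z$. Any $v\in V_n$ between the envelopes of $Z$ satisfies the same bound, so it belongs to $Z^*$, and hence to some $Z_\sigma$. Its value at $t_0$ forces $\sigma$ to be balanced. Proposition 3 now applies. ∎

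## 4. General datasets

We first restrict the exponents to a grid, and let two neighbouring terms of the same sign count as one exponential. Lemma 7 shows that this approximates $V_n$. On the grid, linear programming gives an exact identity (Lemma 8). A suitable choice of weights makes all its terms nonnegative (Lemma 9), and each local solution then takes a definite share of a total equal to $1$. Theorems 11 and 12 follow from this count.

### 4.1. Exponents on a grid

Fix $K>0$, and let $G=h\mathbb Z\cap[-K,K]$ with $0<h<1$. A *word* is an element of $\{-1,0,1\}^G$. Read it from left to right. Each nonzero site that is not yet covered opens a *block*, which also covers the next site if that site has the same sign.

The *rank* of the word is its number of blocks. This is the least number of single sites and adjacent equal-sign pairs into which its support can be divided. In particular, replacing an entry by $0$ cannot increase the rank.

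The word of $\sum_{k\in G}a_k\exp(kt)$ is $(\operatorname{sgn}a_k)_k$. Let $U_j$ be the set of such sums whose word has rank at most $j$. It is a finite union of closed cones, each generated by at most $2j$ signed exponentials with distinct exponents.

**Lemma 7.** *Let $h\to0$.*

1. *Every $u\in V_j$ with exponents in $(-K,K)$ is a $\|\cdot\|_*$-limit of elements of $U_j$.*
2. *Every $\|\cdot\|_*$-bounded sequence $v_h\in U_j$ has a subsequence that converges in this norm to an element of $V_j$.*

*Proof.* For item 1, replace $t^i\exp(kt)$ by $h^{-i}(\exp(ht)-1)^i\exp(k't)$, where $k'\in G$ is nearest to $k$. The resulting sum has at most $j$ terms.

For item 2, write $v_h=\sum a_k\exp(kt)$. Let $\kappa_1<\kappa_2<\dots$ be the first sites of its blocks, and let $p(k)=\prod_l(k-\kappa_l)$.

Fix a block $i$. Whenever blocks $l$ and $l+1$ have opposite signs, mark a point between them. If $l<i$, place it $h/2$ to the right of block $l$ and assign it to that block. Otherwise, place it $h/2$ to the left of block $l+1$ and assign it to that block. Let $q$ be the monic polynomial with the marked zeros. All nonzero products $a_kq(k)$ have the same sign, so
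$$\sum_k|a_kq(k)|=|q(D)v_h(0)|=O(1).$$

Block $i$ has no mark, and every other block has at most one. If $\zeta$ is the mark of block $l$, then $|k-\kappa_l|\le4|k-\zeta|$ for all $k\in G$. On block $i$ we have $|k-\kappa_i|\le h$, and therefore $|p(k)|=O(h)|q(k)|$.

Summing over the blocks gives $\sum_k|a_kp(k)|=O(h)$, so $\|p(D)v_h\|_*\to0$. Pass to a subsequence along which $\deg p$ is constant, and $p$ and the initial values of $v_h$ converge. Continuous dependence finishes the proof. ∎

A *weighted error* is a function $\Psi(v)=\max_{t\in Y}\theta_t|T(t)-v(t)|$, where $Y\subset I$ is finite and $\theta_t>0$. Call it *generic* if $|Y|\ge|G|+2$ and, for every $B\subset G$, the best approximation $v_B$ from $\operatorname{span}\{\exp(kt):k\in B\}$ has at most $|B|+1$ extremal points.

Any weighted error can be made generic by a change that is arbitrarily small on a given $\|\cdot\|_*$-bounded set. First add points with small weights. Then move $T$ off a finite union of proper subspaces: having $|B|+2$ prescribed extremal points, with prescribed signs, imposes $|B|+2$ linear equations on $|B|+1$ unknowns.

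Let $\Psi$ be generic. Then $v_B$ has positive error and exactly $|B|+1$ extremal points. None of its coefficients vanishes, for otherwise $v_B=v_{B'}$ with a smaller $B'$. By (B) there is a functional $\lambda_B$, supported on these points, with
$$\lambda_B(T-v)\le\Psi(v)\ \text{ for all }v,\qquad \lambda_B(T-v_B)=\Psi(v_B),$$
and such that $\phi_B(k)=\lambda_B(\exp(kt))$ vanishes on $B$. By (A), applied in the variable $k$, *the function $\phi_B$ changes sign at each point of $B$ and has no other zero.*

Let $\omega_B(k)$ be the sign of the $k$-th coefficient of $v_B$ if $k\in B$, and the sign of $\phi_B(k)$ if $k\notin B$. For $J\subset G\setminus B$, let $\omega_{B,J}$ be the word that equals $\omega_B$ on $B\cup J$ and $0$ elsewhere.

The second part of the next lemma rests on the familiar partition of a linear program according to bases and their violators; see [10].

**Lemma 8.** *Let $\Psi$ be generic.*

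1. *If $k\in G\setminus B$, there are sums arbitrarily close to $v_B$ with word $\omega_{B,\{k\}}$ and smaller error.*
2. *For every real function $\mu$ on words,*
$$\sum_{B\subset G}W(B)=\mu(0),\qquad\text{where}\quad W(B)=\sum_{J\subset G\setminus B}(-1)^{|J|}\mu(\omega_{B,J}).$$

*Proof.* Interpolate the signs of $T-v_B$ at its extremal points by a sum $q$ with exponents in $B\cup\{k\}$. As $\lambda_B(q)>0$, the $k$-th coefficient of $q$ has the sign of $\phi_B(k)$. Then $v_B+\varepsilon q$, for small $\varepsilon>0$, proves item 1.

Given $S\subset G\times\{-1,1\}$, let $C(S)$ be the cone of sums such that $(k,\operatorname{sgn}a_k)\in S$ whenever $a_k\ne0$. The function $\Psi$ attains its minimum on $C(S)$. By convexity, a minimizer with support $B$ is $v_B$. By item 1,
$$(k,\omega_B(k))\in S\ \text{ for }k\in B,\qquad(k,\omega_B(k))\notin S\ \text{ for }k\notin B.\tag{9}$$
Conversely, suppose (9) holds. For $v=\sum a_k\exp(kt)\in C(S)$,
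$$\Psi(v)\ge\lambda_B(T-v)=\Psi(v_B)+\sum_{k\notin B}|a_k\phi_B(k)|,$$
so $v_B$ is the only minimizer. Thus each $S$ satisfies (9) for exactly one $B$. In other words,
$$\sum_B\ \prod_{k\in B}\chi_{k,\omega_B(k)}\prod_{k\notin B}\big(1-\chi_{k,\omega_B(k)}\big)=1$$
for all values $\chi_{k,\pm1}\in\{0,1\}$. Both sides are multilinear, so this is an identity of polynomials. Expand it, and replace the monomial corresponding to each word $\omega$ by $\mu(\omega)$. ∎

**Lemma 9.** *There is a function $\mu$ with $\mu(0)=1$ for which every $W(B)$ is nonnegative. Moreover, $W(B)\ge3^{-j-1}$ whenever $\omega_{B,\varnothing}$ has rank $j$ and all the other words $\omega_{B,J}$ have larger rank.*

*Proof.* Let $x,y$ be indeterminates. Give a block weight $y$ if it has the sign of the preceding block, and weight $x$ otherwise. Give the first block weight $(x+y)/2$, which amounts to averaging over the sign of a fictitious preceding block. Let $\mu(\omega)$ be the product of the weights of the blocks of $\omega$.

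We compute $W(B)$ from right to left. When the reading arrives at a site $k$, its state consists of the sign of the last block and of whether that block is *open*, meaning that it began at the preceding site, or *closed*. Let $\epsilon$ be the sign of $\phi_B$ immediately to the left of $k$.

For a given state, multiply the weights of the blocks opened at sites $\ge k$ by $(-1)^{|J\cap[k,\infty)|}$, and sum over the choices of $J\cap[k,\infty)$. Call the result $c,\ o,\ \bar c,\ \bar o$ for the respective states
$$(\epsilon,\text{closed}),\quad(\epsilon,\text{open}),\quad(-\epsilon,\text{closed}),\quad(-\epsilon,\text{open}).$$
Beyond the last site all four equal $1$. At the first site, $W(B)=(c+\bar c)/2$. Put
$$\alpha=c-yo,\qquad\beta=\bar c-xo,\qquad\gamma=\bar o-\bar c,$$
and use primes for the next site. Since $\epsilon$ changes exactly when a site of $B$ is passed, we obtain:

| Site $k$ | $(c,\ o,\ \bar c,\ \bar o)$ | $(o,\ \alpha,\ \beta,\ \gamma)$ |
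|---|---|---|
| $k\notin B$ | $(c'-yo',\ 0,\ \bar c'-xo',\ \bar c'-xo')$ | $(0,\ \alpha',\ \beta',\ 0)$ |
| $k\in B$, $\omega_B(k)=\epsilon$ | $(y\bar o',\ \bar c',\ x\bar o',\ x\bar o')$ | $(\beta'+xo',\ y\gamma',\ x\gamma',\ 0)$ |
| $k\in B$, $\omega_B(k)=-\epsilon$ | $(xo',\ xo',\ yo',\ c')$ | $(xo',\ x(1-y)o',\ (y-x^2)o',\ \alpha')$ |

The terminal value of $(o,\alpha,\beta,\gamma)$ is $(1,1-y,1-x,0)$.

Starting from $c=\alpha+yo$ or $\bar c=\beta+xo$ at the first site, expand by the last column. We get a sum of products, each made of a terminal value and some factors from the list
$$x,\qquad y,\qquad x(1-y),\qquad y-x^2.\tag{10}$$
The lowest term of each factor in (10) is $x$ or $y$, so the lowest terms of the products cannot cancel. Under the rank hypothesis, the lowest terms of both $c$ and $\bar c$ have degree $j$. Hence each of the two expansions contains a nonzero product with exactly $j$ factors from (10).

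Now set $x=1/\sqrt3$ and $y=2/3$. All the products are nonnegative, so $W(B)\ge0$ for every $B$. To bound them from below, use $\hat\alpha=\alpha/x$ and $\hat\gamma=\gamma/x$ in place of $\alpha$ and $\gamma$. Only two relations in the last column change, and they become
$$\beta=\hat\gamma'/3,\qquad\hat\alpha=o'/3.$$
Every factor coming from (10) is now at least $1/3$. The nonzero terminal values are $1$, $x$ and $1-x$, all at least $1-x$. Since $c=x\hat\alpha+yo$, the rank hypothesis gives
$$c\ge x(1-x)3^{-j},\qquad\bar c\ge(1-x)3^{-j}.$$
Therefore $W(B)\ge\frac12(1-x^2)3^{-j}=3^{-j-1}$. ∎

**Proposition 10.** *If $\Psi$ is generic, at most $3^{n+1}$ sums are local minimizers of $\Psi$ on one of the sets $U_0,\dots,U_n$.*

*Proof.* By convexity, a local minimizer on $U_j$ with support $B$ equals $v_B$. By item 1 of Lemma 8, every $\omega_{B,\{k\}}$ has rank greater than $j$. So does every $\omega_{B,J}$ with $J\neq\varnothing$. Lemma 9 gives $W(B)\ge3^{-n-1}$, and the nonnegative numbers $W(B)$ add up to $1$. ∎

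### 4.2. The number of solutions

**Theorem 11.** *Let $X\subset\mathbb R$ be a compact set with at least $2n$ points. Every $T\in C(X)$ has at most $3^{n+1}$ local best approximations from $V_n$.*

*Proof.* Let $\Phi(u)=\|T-u\|_X$. Let $\mathcal L_j$ be the set of functions of order $j$ that locally minimize $\Phi$ on $V_j$, for the norm $\|\cdot\|_*$. It suffices to bound the size of $\mathcal L_0\cup\dots\cup\mathcal L_n$.

First take finitely many *strict* local minimizers $u_i\in\mathcal L_{j_i}$. Surround them by disjoint closed balls, in each of which $u_i$ is the only minimizer on $V_{j_i}$. Choose $K$ larger than the moduli of all their exponents. Using finite subsets of $X$ that become dense in it, choose generic weighted errors $\Psi_h$ that converge to $\Phi$ uniformly on these balls as $h\to0$.

Minimize $\Psi_h$ on the intersection of $U_{j_i}$ with the $i$-th ball. By Lemma 7 the minimizers converge to $u_i$. For small $h$ they are interior to the balls, so Proposition 10 applies. There are therefore at most $3^{n+1}$ strict local minimizers.

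It remains to see that there are no others. Suppose that $\mathcal L_j$ has nonstrict elements. Choose one, $u=\sum_{i=1}^lP_i(t)\exp(k_it)$, with the largest possible number $l$ of distinct exponents. There are distinct $v_q\in V_j$ with $v_q\to u$ and $\Phi(v_q)=\Phi(u)$. For large $q$ they belong to $\mathcal L_j$. By the first part they are eventually nonstrict, so they have at most $l$ distinct exponents. By Lemma 1 their annihilators converge to that of $u$. Hence they have the same multiplicities as $u$.

The sums with these multiplicities are parametrized near $u$ by the $k_i$ and the coefficients of the $P_i$. The differential of this parametrization is a bijection onto
$$H=\Big\{\sum_iQ_i(t)\exp(k_it):\ \deg Q_i\le1+\deg P_i\Big\},$$
which is a Haar space of dimension $j+l\le2n$. As $u$ is a local minimizer, $0$ is the best approximation to $T-u$ from $H$. But $v_q-u=h_q+o(\|h_q\|_X)$ with $0\ne h_q\in H$. So (B) gives $\Phi(v_q)>\Phi(u)$ for large $q$, a contradiction. ∎

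### 4.3. Determining subsets

The next proof enlarges an empty box until each side is blocked. Bell [1] and Scarf [12] used this device for the Helly number of the integer lattice.

**Theorem 12.** *For approximation from $V_n$, every finite dataset has a determining subset of at most $4(n+1)3^{n+1}$ points.*

*Proof.* We may assume $e_n(X)>0$. Let $Y$ be a minimal determining subset, and assume $|Y|>4n+4$. There are $E<e_n(Y)$ and, for each $\tau\in Y$, a function $u_\tau\in V_n$ whose error on $Y\setminus\{\tau\}$ is less than $E$.

**Passing to a grid.** By Lemma 7, for large $K$ and small $h$, we may take every $u_\tau$ in $U_n$. Moreover, for small $h$, no element of $U_n$ has error less than $E$ on $Y$. Indeed, a sequence of such elements would be $\|\cdot\|_*$-bounded: otherwise, normalizing and applying Lemma 7, we would get a nonzero element of $V_n$ vanishing on $Y$. A limit point of the sequence would then contradict $E<e_n(Y)$.

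**A maximal box.** Identify each sum with its vector of values in $\mathbb R^Y$. The open box $\prod_t(T(t)-E,T(t)+E)$ misses $U_n$. Choose $M$ so that $(-M,M)^Y$ contains this box and all the $u_\tau$. Moving one side at a time, enlarge the box to a maximal open box $\prod_t(l_t,r_t)\subset(-M,M)^Y$ that misses $U_n$. Put
$$\Psi(v)=\max_{t\in Y}\frac{|2v(t)-l_t-r_t|}{r_t-l_t}.$$
This is a weighted error, and $\Psi\ge1$ on $U_n$.

Each minimizer of $\Psi$ on $U_n$ is the unique best approximation from the span of its own exponentials. So there are finitely many minimizers. A sufficiently close generic weighted error has a local minimizer near each of them. By Proposition 10, there are at most $3^{n+1}$.

Since $u_\tau$ is outside the box, $(l_\tau,r_\tau)\ne(-M,M)$. By maximality, there is a sequence of elements $v\in U_n$ with $l_t<v(t)<r_t$ for all $t\ne\tau$, and with $v(\tau)\notin(l_\tau,r_\tau)$ tending to an endpoint of that interval. A subsequence lies in one of the cones $C$ that form $U_n$, and converges to some $u\in C$ with $\Psi(u)=1$. Assign $\tau$ to this minimizer $u$. It is enough to show that at most $4n+4$ points are assigned to each $u$.

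**Points assigned to one minimizer.** Let $\tau,u,C$ be as above, and let $v\in C$ be a term of the sequence. At the extremal points of $u$, put $\epsilon(t)=1$ if $u(t)=l_t$, and $\epsilon(t)=-1$ if $u(t)=r_t$. The point $\tau$ is extremal, and we may assume that it is not the only one. Then
$$\epsilon(t)(v-u)(t)>0\ \text{ at extremal }t\ne\tau,\qquad\epsilon(\tau)(v-u)(\tau)\le0.\tag{11}$$
Divide the extremal points into $a$ maximal groups of consecutive points with the same sign $\epsilon$. The nonzero sum $v-u=\sum_kc_k\exp(kt)$ has at most $2n$ terms, and by (11) it has at least $a-3$ zeros. Hence $a\le2n+2$.

We claim that $\tau$ is the first or the last point of its group. Since $u$ minimizes the convex function $\Psi$ on $C$, there is a nonzero functional
$$\lambda=\sum_t\lambda_t\,\epsilon(t)\,\delta_t,\qquad\lambda_t\ge0,$$
supported on the extremal points, such that $\lambda(v'-u)\le0$ for all $v'\in C$. By (A), $\phi(k)=\lambda(\exp(kt))$ has at most $a-1$ zeros. Replacing one coefficient of $u$ by the corresponding coefficient of $v$ keeps us in $C$. Therefore $c_k\phi(k)\le0$ for every $k$.

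If $\tau$ had neighbours on both sides within its group, (11) would make $v-u$ alternate weakly at $a+2$ points. By (A), the sequence $(c_k)$ would have at least $a+1$ sign changes. Then $\phi$ would have at least $a+1$ zeros, which is impossible. This proves the claim, so at most $2a\le4n+4$ points are assigned to $u$. ∎

## 5. Examples

### 5.1. Perturbations of a decay

Take any decay with $m$ components, for instance $g(t)=\sum_{j=1}^m\exp(-jt)$, and fit it with $n=3m+1$ exponentials. By Theorem 6, an arbitrarily small perturbation of $g$ gives the following lower bounds, both for the number of best approximations and for the size of a determining subset.

| $m$ | $n$ | Number of parameters plus one | Lower bound |
|---|---|---|---|
| 4 | 13 | 27 | 6 |
| 10 | 31 | 63 | 252 |
| 20 | 61 | 123 | 184 756 |

The four data of [8] are one more than the number of parameters. The table shows that this rule does not extend to sums. Since ordinary sums are dense in $V_n$, the statements about determining subsets hold for them as well.

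For any $n\ge7$, let $m$ be the largest even integer with $3m<n$. Then $m\ge n/3-2$, so
$$\binom m{m/2}\ge\frac{2^m}{\sqrt{2m}}\ge\frac{2^{n/3}}{4\sqrt n},$$
which is the bound in the abstract. The perturbations are specially designed, and we make no claim about random noise.

### 5.2. The function minimized by TAC

For $k_1\le\dots\le k_n$, let $\mathcal E_\infty(k_1,\dots,k_n)$ be the least error on $I$ among the solutions of $\prod_i(D-k_i)u=0$. This is the $n$-term analogue of the quasiconvex function of [8, 13].

For the functions $T$ of Theorem 6, every best approximation has order $n$ and, by (B), is determined by its exponents. So $\mathcal E_\infty$ attains its minimum on a finite set of at least $\binom m{m/2}$ points, and it is far from quasiconvex. Theorems 11 and 12 limit the damage: for a fixed $n$, neither the number of best fits to $2n$ or more data, nor the number of data needed to determine the error, can grow without bound as the sample grows.
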